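\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two-sided fairness in every draw:\\ rounding position-based rankings up to one recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lorenz-efficient rankings are stochastic, and their fairness holds in expectation. We show that it can be delivered in every draw, up to one recommendation per person. In the position-based model with known weights, every stochastic ranking policy has the same expected exposures as a lottery over deterministic rankings in which, with certainty, every user and every item obtains its expected utility up to the value of one top recommendation. The bound does not depend on the number of users, items or slots. It allows arbitrary non-negative preferences on both sides, its constant is optimal, and the lottery can be sampled in polynomial time. In contrast, on some policies every Birkhoff--von Neumann decomposition has an error that grows polynomially with the length of the list. When $n$ users arrive online and the inputs do not react to the displayed rankings, we keep the guarantee for users. With high probability, each of the $m$ items then stays within $O(\sqrt{\log(nm)})$ top recommendations of its expected utility at all times. This dependence on $n$ is optimal for unbiased algorithms when items have preferences over users.
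\end{abstract}

\section{Introduction}

A recommender system distributes utility to two populations: users receive ranked lists, and item producers receive exposure. \citet{do2021} call such a distribution fair when the generalized Lorenz curves of the two populations cannot be jointly improved, and compute fair rankings by maximizing concave welfare functions. \citet{do2022} later reached all Lorenz-efficient rankings with generalized Gini functions. Following \citet{singh2018}, both works optimize over \emph{stochastic} rankings, which makes the problem convex. Their Lorenz curves are therefore curves of expected utilities. Yet each user is shown a single list, and each producer is paid for the exposure that it really gets. How much of the computed fairness survives the draw?

The usual implementation writes each user's stochastic ranking as a mixture of permutations, a Birkhoff--von Neumann decomposition, and samples independently for each user. The exposure of an item can then fluctuate on the order of $\sqrt n$ for $n$ users. Correlating the draws does not solve the problem. We give policies on $m$ items, with the standard DCG weights, for which every lottery with the prescribed rank probabilities misses the exposure of some item by $\Omega(\sqrt m/\log^2 m)$ in every outcome.

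For \emph{unordered} sets of recommendations, \citet{budish2013} proved that a lottery can preserve the utilities of both sides up to one object. Their proof rests on the integrality of network flows. A ranking also assigns positions of unequal value, and that argument no longer applies. To our knowledge, no such guarantee was known for personalized ranked lists.

We prove it for all position weights. Our lottery preserves the expected exposure of every item to every user, and is free to change the rank probabilities. In each outcome, every user and every item is within one top recommendation of its expected utility, and this constant cannot be improved. On the user side, the guarantee needs only the order of the user's preferences. As a consequence, the whole Lorenz frontier is attained by deterministic rankings up to one recommendation per person. The procedure takes any stochastic policy as input, so it applies to any other fairness criterion stated in terms of these utilities.

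We then consider users who arrive one by one and must be served immediately. If the sequence of inputs does not react to the displayed rankings, the guarantee for users is unchanged, and with high probability the error of every item stays $O(\sqrt{\log(nm)})$ throughout. With preferences on both sides, we prove a matching lower bound in $n$ for unbiased algorithms.

Both results use one representation. We write a user's exposures as the output of a network of two-way switches, built so that \emph{every} setting of the switches is accurate for that user. All the freedom in setting them can then be used for the items.

Section~\ref{sec:main} gives the framework and the main theorem. Section~\ref{sec:comparison} shows the limits of existing implementations. Section~\ref{sec:algo} describes the algorithm and Section~\ref{sec:online} its online counterpart. Related work is discussed in Section~\ref{sec:related}. All proofs are in the appendices.

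\section{Two-sided fairness in every draw}\label{sec:main}

\subsection{Formal framework}

\paragraph{Terminology and notation.}
We write $[n]=\{1,\dots,n\}$, and $e_j$ for the $j$-th coordinate vector. There are $n$ users and $m$ items. Rank $k$ has a known exposure weight $v_k$, where $v_1\ge\dots\ge v_m\ge0$. We set
\[
\Delta=v_1-v_m
\]
and assume $\Delta>0$. Lists of length $K<m$ correspond to $v_k=0$ for $k>K$, and then $\Delta$ is the weight of the top slot.

A \emph{policy} $P$ gives each user $i$ a doubly stochastic matrix $P_i$, where $P_{ijk}$ is the probability that item $j$ has rank $k$. Its \emph{exposure matrix} is $x_{ij}=\sum_kP_{ijk}v_k$. A \emph{deterministic outcome} is an exposure matrix $X$ whose rows are permutations of $v$. Let $\mu_{ij}\ge0$ be the value of item $j$ to user $i$, and $\nu_{ij}\ge0$ the value to item $j$ of being shown to user $i$. The utilities of user $i$ and of item $j$ are
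\[
u_i(x)=\sum_{j}\mu_{ij}x_{ij},\qquad q_j(x)=\sum_i\nu_{ij}x_{ij}.
\]
This is the model with two-sided preferences of \citep{do2021}. For $\nu\equiv1$, the utility of an item is its exposure.

\paragraph{Faithful lotteries.}
For each user $i$, order the items by decreasing $\mu_{ij}$, breaking ties arbitrarily. Let $T_i(k)$ be the set of the first $k$ items in this order.

\begin{definition}\label{def:faithful}
A random deterministic outcome $X$ is a \emph{faithful lottery} for $x$ if
\begin{enumerate}
\item[(F1)] $\E[X]=x$, and
\item[(F2)] for all $i$ and $k$, the sum $\sum_{j\in T_i(k)}X_{ij}$ always lies in a fixed interval of length $\Delta$.
\end{enumerate}
\end{definition}

By (F1), all expected utilities are those of $x$. The interval in (F2) contains the mean, so $|\sum_{j\in T_i(k)}(X_{ij}-x_{ij})|\le\Delta$, and this sum vanishes for $k=m$. Summation by parts gives, in every outcome,
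\begin{equation}\label{eq:user}
|u_i(X)-u_i(x)|\le\Delta\,\big(\max_j\mu_{ij}-\min_j\mu_{ij}\big).
\end{equation}
The same lottery satisfies \eqref{eq:user} for all values $\mu_{ij}$ consistent with the order. The guarantee thus survives any monotone miscalibration of a user's estimated preferences.

\subsection{The rounding theorem and Lorenz efficiency}

We allow a producer to own several items. The usual case is one producer per item.

\begin{theorem}\label{thm:main}
Let $x$ be the exposure matrix of any policy, let $\mu,\nu\ge0$, and fix a partition of the items into producers. There is a faithful lottery $X$ for $x$ such that, in every outcome and for every producer $C$,
\begin{equation}\label{eq:item}
\Big|\sum_{j\in C}\big(q_j(X)-q_j(x)\big)\Big|\le\Delta\max_{i\in[n],\,j\in C}\nu_{ij}.
\end{equation}
Given $x$ and the users' orders, it can be sampled with $O(Nm)$ arithmetic operations, where $N$ is the number of non-zero entries of $x$.
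\end{theorem}

The bounds \eqref{eq:user} and \eqref{eq:item} hold for every result of the algorithm's random choices. Making these choices arbitrarily gives a deterministic algorithm with the same bounds.

For a vector $z$, let $L_k(z)$ be the sum of its $k$ smallest entries, so that $k\mapsto L_k(z)$ is its generalized Lorenz curve. A pair $(u',q')$ \emph{Lorenz-dominates} $(u,q)$ if $L_k(u')\ge L_k(u)$ and $L_k(q')\ge L_k(q)$ for all $k$, with at least one strict inequality. An exposure matrix is \emph{Lorenz-efficient} if its pair of utility profiles is not dominated by that of any policy \citep{do2021}. Below, $z-\Delta$ means that $\Delta$ is subtracted from each entry of $z$.

\begin{corollary}\label{cor:lorenz}
Let $\mu$ and $\nu$ take values in $[0,1]$ and let $x$ be Lorenz-efficient. There is a lottery with mean $x$ such that each of its outcomes $X$ has the following properties.
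\begin{enumerate}
\item[(a)] $|L_k(u(X))-L_k(u(x))|\le k\Delta$ and $|L_k(q(X))-L_k(q(x))|\le k\Delta$ for all $k$.
\item[(b)] $X$ is Pareto-efficient for users and items jointly, among all stochastic policies.
\item[(c)] There is no exposure matrix $y$ such that $(u(y)-\Delta,q(y)-\Delta)$ Lorenz-dominates $(u(X),q(X))$.
\end{enumerate}
\end{corollary}

The error of one recommendation is necessary on both sides, even for Lorenz-efficient policies.

\begin{proposition}\label{prop:tight}
For every $m\ge2$, there is a problem with $\Delta=1$, $\mu_{ij}\in\{0,1\}$ and $\nu\equiv1$, and a Lorenz-efficient $x$, with the following property. In every lottery that preserves the expected utilities of $x$, some item loses $1-1/m$ in each outcome, and each user loses $1-1/m$ with positive probability.
\end{proposition}

\subsection{Extension to reciprocal recommendation}

In reciprocal recommendation, users are recommended to each other. The two-sided utility of user $i$ in \citep{do2021} is $u_i+q_i$, with $\nu_{ji}=\mu_{ij}$. Adding \eqref{eq:user} and \eqref{eq:item} shows that, in every outcome, this utility is within $2\Delta\max_j\mu_{ij}$ of its expectation. Zero entries of $x$ stay zero by (F1), so the lottery gives no exposure to excluded pairs. We do not know whether the factor $2$ is optimal.

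\section{Comparison to Birkhoff--von Neumann decompositions}\label{sec:comparison}

Independent sampling cannot satisfy \eqref{eq:item}. With one slot of weight $1$ and two items, each shown to every user with probability $1/2$, the exposures have standard deviation $\sqrt n/2$.

A second obstacle remains under arbitrary correlation between users. Say that a lottery \emph{decomposes} $P$ if it shows item $j$ to user $i$ at rank $k$ with probability exactly $P_{ijk}$.

\begin{proposition}\label{prop:bvn}
Let $r\ge4$ be a power of two with $2r\le m$, and let $\gamma=v_r-v_{m-r+1}$. There is a problem with $\mu_{ij}\in\{0,1\}$ and $\nu\equiv1$, and a policy $P$ giving all items equal exposure, such that every outcome $X$ of every lottery that decomposes $P$ satisfies
\[
\max_j|q_j(X)-q_j(x)|\ge\frac{\gamma\sqrt r}{2}
\qquad\text{and}\qquad
\max_i|u_i(X)-u_i(x)|\ge\frac{\gamma r}{2}.
\]
\end{proposition}

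For the DCG weights $v_k=1/\log_2(1+k)$ and $m/8<r\le m/4$, we have $\gamma\ge1/\log_2^2(m+2)$. The two errors are then $\Omega(\sqrt m/\log^2m)$ and $\Omega(m/\log^2m)$, whereas Theorem~\ref{thm:main} bounds both by $1$. The freedom to change the rank probabilities is therefore necessary. It has no cost in this model, where utilities depend on $P$ only through $x$.

\section{Efficient rounding with switch networks}\label{sec:algo}

\paragraph{Networks and states.}
A \emph{network} is a directed acyclic multigraph whose edges are called wires. It has three kinds of nodes.
\begin{itemize}
\item Each rank has a \emph{source}, with one outgoing wire.
\item Each item has a \emph{terminal}, with one incoming wire.
\item A \emph{switch} has an upper and a lower incoming wire, and two outgoing wires. Its \emph{direct} wire ends at a terminal. Its \emph{carry} ends at a terminal or at another switch.
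\end{itemize}
A \emph{state} gives a value to each wire. The wire leaving source $k$ has value $v_k$. At each switch, the upper input $a$, lower input $b$, carry $c$ and direct value $c'$ must satisfy
\begin{equation}\label{eq:switch}
a\ge c\ge b,\qquad c+c'=a+b.
\end{equation}
Both outgoing values lie between the incoming ones, so all values lie in $[v_m,v_1]$. The \emph{output} of a state is the vector of values at the terminals.

A switch is \emph{tight} if $c\in\{a,b\}$. We \emph{remove} a tight switch by joining an incoming wire of value $c$ to the carry, and the other incoming wire to the direct wire. This yields a smaller network, in a state with the same output. When no switch is left, the output is a permutation of $v$.

\paragraph{The network of a user.}
Let $y$ be the user's row of $x$, with the items numbered from most to least preferred. We keep a list of unconnected wires, initially those leaving sources $1,\dots,m$. For $t=1,\dots,m-1$, we take two adjacent wires of the list with values $a\ge y_t\ge b$ and connect them to a new switch. Its direct wire sends $y_t$ to terminal $t$. Its carry, of value $a+b-y_t$, replaces the two wires in the list. The last remaining wire goes to terminal $m$.

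For example, let $v=(6,3,0)$ and $y=(4,2,3)$. The first switch receives $6$ and $3$, sends $4$ to item $1$ and carries $5$. The second receives $5$ and $0$, sends $2$ to item $2$ and carries $3$ to item $3$.

\begin{lemma}\label{lem:network}
This construction is always possible, and gives a state with output $y$. There are intervals $J_1,\dots,J_m$ of length at most $\Delta$ such that, after any sequence of changes of state and removals of tight switches, the output $y'$ satisfies $y'_1+\dots+y'_k\in J_k$ for all $k$.
\end{lemma}

\paragraph{The algorithm.}
We build the networks of all users and list all their switches in order of creation, so that wires go forward in the list. Terminal $j$ of user $i$ belongs to the producer of item $j$ and has weight $\nu_{ij}$. The utility of a producer is the weighted sum of the values at its terminals. A terminal is \emph{open} if its wire comes from a switch. Let $M\le m$ be the number of producers. We repeat the following steps.
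\begin{enumerate}
\item Remove all tight switches. Stop if no switch is left.
\item If every wire leaving a switch ends at a terminal, and every producer has zero or two open terminals, perform the \emph{cycle step} below and stop.
\item Otherwise, let $S$ be the last $M+1$ switches of the list, or all of them if there are at most $M$. Find a non-zero vector $f$ of increments on the wires leaving the switches of $S$ that preserves the equality in \eqref{eq:switch} at every switch, and the utility of every producer with at least two open terminals.
\item Let $[-\beta,\alpha]$ be the set of $\tau$ such that adding $\tau f$ gives a state. Add $\alpha f$ with probability $\beta/(\alpha+\beta)$, and $-\beta f$ otherwise.
\end{enumerate}
In the cycle step, view each switch as an edge between the producers of its two terminals. These edges form disjoint cycles, possibly of length one or two. Orient each cycle cyclically. For a switch $s$ with inputs $a_s>b_s$, write the value of the terminal at its head as $b_s+p_s(a_s-b_s)$. Draw a single $U$ uniformly in $(0,1)$. If $U\le p_s$, give $a_s$ to the head and $b_s$ to the tail, and otherwise do the reverse.

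Appendix~\ref{app:offline} shows that $f$ always exists, and that the algorithm proves Theorem~\ref{thm:main}. Since one pass over the preference matrix costs $nm$ operations, the cost $O(Nm)$ is that of $O(N/n)$ passes. Here $N/n$ is the average number of items that the policy exposes to a user.

\section{Online arrivals}\label{sec:online}

Suppose now that users $1,\dots,n$ arrive in turn, with $n$ known. User $i$ comes with a row $x_i$ and a preference order, and must be served before the next arrival. The input is \emph{oblivious}: it is arbitrary and unknown to the algorithm, but fixed independently of the algorithm's random choices. This covers any precomputed policy under any such sequence of visits.

To track several kinds of utility at once, let user $i$ also come with vectors $g_{ij}\in\R^d$, $j\in[m]$, such that $\|g_{ij}\|_2\le1$. The error after $t$ users is
\[
D_t=\sum_{i\le t}\sum_{j}(X_{ij}-x_{ij})\,g_{ij}.
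\]
For $g_{ij}=\nu_{ij}e_j$ with $\nu_{ij}\in[0,1]$, we have $d=m$, and $D_t$ lists the errors on the cumulative utilities of the items.

\begin{theorem}\label{thm:online}
There is an online algorithm, running in time polynomial in $m$, $d$ and $\log n$ per user, whose output on every oblivious input is a faithful lottery for $x$ and satisfies
\[
\E\exp\ip{\theta}{D_t}\le\exp\big(12\Delta^2\|\theta\|_2^2\big)\qquad\text{for all }t\in[n]\text{ and }\theta\in\R^d.
\]
In particular, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\max_{t\le n}\|D_t\|_\infty\le7\Delta\sqrt{\ln(2nd/\delta)}.
\]
\end{theorem}

Suppose that $\mu$ and $\nu$ take values in $[0,1]$ and that users are partitioned into groups. We can use one coordinate for each item, each producer and each group. Each $g_{ij}$ then has at most three non-zero entries, so all these utilities are tracked together at the cost of a factor $\sqrt3$.

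Changing one user's ranking can move $D_t$ by a distance that grows with the length of the list, so we do not balance whole rankings. We round the carries of the user's network to coarser and coarser binary grids. A move on the grid of step $h$ changes only two exposures, by at most $h$. The moves on each grid are chosen by a separate online vector balancing algorithm \citep{kulkarni2024,adenali2026}, and the errors form a geometric series.

\begin{proposition}\label{prop:onlinelb}
Let $v=(1,0,0)$ and $n=k2^k$. For every online algorithm that satisfies (F1) on all inputs, there is an oblivious input with $g_{ij}=\nu_{ij}e_j$ and $\nu_{ij}\in[0,1]$ on which $\max_{t\le n}\|D_t\|_\infty\ge\sqrt k/7$ with probability at least $1/2$.
\end{proposition}

The order $\sqrt{\log n}$ is thus optimal already for three items. This lower bound uses the items' preferences, and we do not claim it for $\nu\equiv1$.

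\section{Related work}\label{sec:related}

Stochastic rankings and their Birkhoff--von Neumann implementation were brought to fairness of exposure by \citet{singh2018}. The model and the fairness criterion used here are those of \citet{do2021}. \citet{kletti2022} observed that one can work with exposure vectors in place of rank probabilities. They decompose the exposure vector of one query and amortize it over repetitions. We serve each of many different users once. Amortization over time is also the approach of \citep{biega2018,morik2020}, and \citet{usunier2022} optimize two-sided objectives online under i.i.d.\ arrivals. Among discrete approaches, \citet{patro2020} guarantee approximate envy-freeness and a minimum exposure for unordered sets, and \citet{seputis2026} study two-sided trade-offs with exact and relaxed solvers. \citet{halpern2026} compress a collection of rankings while preserving, up to rounding, how often each item appears above each rank.

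The closest result to Theorem~\ref{thm:main} is the two-sided utility guarantee of \citet{budish2013}, which corresponds to weights $v_k\in\{0,1\}$. Guarantees of this kind underlie best-of-both-worlds fair division \citep{aziz2024,babaioff2021}. For a single ranking with arbitrary weights, \citet{newman2018} round a doubly stochastic matrix while controlling all prefix sums up to the largest weight. This is a one-user, deterministic counterpart of (F2), without the item constraints that couple the users.

Our proofs borrow several ideas. Merging two adjacent values is a classical step in the theory of majorization \citep{chan1983}, and is related to the dissection of the permutahedron into cubes \citep{harada2019,nadeau2022}. Moving in the kernel of the remaining constraints comes from \citet{beck1981} and \citet{lenstra1990}, with unbiased versions in \citep{gandhi2006,kumar2009}. Rounding one binary digit at a time is due to \citet{lovasz1986}. Online vector balancing with logarithmic error is due to \citet{alweiss2021}. The optimal bound is due to \citet{kulkarni2024}, whose lower bound we adapt in Proposition~\ref{prop:onlinelb}, and we use the efficient algorithm of \citet{adenali2026}. Our contribution is to show that switch networks enforce the users' constraints while leaving enough freedom to protect all items, with the optimal constant offline and the optimal order in $n$ online.

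\section{Conclusion}

In the position-based model, fairness computed in expectation can be delivered in every draw, up to one top recommendation for each user and each item. One can therefore choose a trade-off by convex optimization and round it afterwards. The price is that the lists of different users must be drawn jointly and that rank probabilities change. The item-side guarantee also relies on the position weights and item values given to the algorithm.

We leave open the best constant in reciprocal recommendation, and the best online error when item utility is plain exposure. For the latter, the case of one slot and two equally likely candidates per user is the carpool problem, where an error of $O((\log n)^{1/3})$ is achievable \citep{lei2026}.

\appendix

\section{Outline of the appendices}

Appendix~\ref{app:offline} proves Lemma~\ref{lem:network}, Theorem~\ref{thm:main} and Corollary~\ref{cor:lorenz}. Appendix~\ref{app:online} proves Theorem~\ref{thm:online}, using one result on vector balancing that is stated there. Appendix~\ref{app:lower} proves the three lower bounds.

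\section{Rounding with switch networks}\label{app:offline}

\subsection{Proof of Lemma~\ref{lem:network}}

\paragraph{The construction is possible.}
Let $z_1,\dots,z_{m-t+1}$ be the values in the list before step $t$. We maintain the following invariant. The values are non-increasing, and
\begin{equation}\label{eq:major}
\sum_{j\in B}y_j\le z_1+\dots+z_{|B|}\qquad\text{for all }B\subseteq\{t,\dots,m\},
\end{equation}
with equality for $B=\{t,\dots,m\}$. It holds for $t=1$, because $y$ is the image of $v$ by a doubly stochastic matrix.

Let $t<m$. Applying \eqref{eq:major} to $\{t\}$ and to $\{t+1,\dots,m\}$ gives $z_1\ge y_t\ge z_{m-t+1}$. Hence $z_\rho\ge y_t\ge z_{\rho+1}$ for some $\rho$. The carry $z_\rho+z_{\rho+1}-y_t$ lies in $[z_{\rho+1},z_\rho]$, so \eqref{eq:switch} holds and the new list is non-increasing.

Now let $B\subseteq\{t+1,\dots,m\}$. If $|B|<\rho$, the first $|B|$ values of the list are unchanged. If $|B|\ge\rho$, then \eqref{eq:major} for $B\cup\{t\}$ gives
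\[
\sum_{j\in B}y_j\le z_1+\dots+z_{|B|+1}-y_t,
\]
and the right-hand side is the sum of the first $|B|$ values of the new list. Both totals decrease by $y_t$, so the invariant is preserved. At the end, it shows that the last wire has value $y_m$.

\paragraph{The intervals.}
We associate an interval of ranks to each wire that appears in the list. The wire leaving source $k$ gets $\{k\}$, and a carry gets the union of the intervals of the two wires that it replaces. After step $k$, the intervals of the list form a partition $\mathcal I_k$ of $[m]$.

Consider a state reached by changes of state and removals, and let $y'$ be its output. Give each original wire the value of the current wire that contains it. At every original switch, removed or not, the outgoing values lie between the incoming values and have the same sum. By induction on the order of creation, the value $z_I$ of the wire with interval $I$ lies in $[v_{\max I},v_{\min I}]$. Conservation of the sum at the first $k$ switches gives, for $k<m$,
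\[
y'_1+\dots+y'_k=\sum_{\ell=1}^m v_\ell-\sum_{I\in\mathcal I_k}z_I.
\]
The right-hand side lies in a fixed interval of length $\sum_{I\in\mathcal I_k}(v_{\min I}-v_{\max I})$. This is at most $\Delta$, since the intervals $I$ are disjoint and $v$ is non-increasing. For $k=m$, the sum is constant. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{A direction exists.}
In step 3, there are $2|S|$ unknown increments. Every wire leaving a switch of $S$ ends at a terminal or at a switch of $S$, so switches outside $S$ are unaffected. The constraints are homogeneous linear equations: one for each switch of $S$, and one for each producer with at least two open terminals. It suffices to show that there are fewer than $|S|$ such producers.

This is clear if $|S|=M+1$. Otherwise, $S$ contains all the switches, so there are at most $2|S|$ open terminals, and at most $|S|$ producers have two or more of them. Equality requires that all $2|S|$ outgoing wires end at terminals and that every producer has zero or two open terminals. This case is caught by step 2. Hence $f$ exists.

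\paragraph{The lottery is faithful.}
No switch is tight at the start of step 4, so $\alpha,\beta>0$. Both are finite, because $f\ne0$ and all values of a state lie in $[v_m,v_1]$. At either endpoint, some switch is tight. Each iteration thus leads to the removal of a switch, and the number of iterations is bounded.

In the cycle step, no wire goes from a switch to a switch, so all inputs come from sources. The step makes every switch tight. In all cases, the algorithm therefore ends with a permutation of $v$ for each user.

Step 4 and the cycle step leave the conditional expectation of every terminal value unchanged, and removals do not change the output. This gives (F1). Lemma~\ref{lem:network} gives (F2).

\paragraph{The bound for producers.}
Fix a producer, and let $\bar\nu$ be the largest weight of its terminals. A terminal that is not open is joined to a source. It never becomes open again, and its value is final. As long as the producer has at least two open terminals, step 4 preserves its utility exactly.

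Suppose that, before any cycle step, the producer comes to have at most one open terminal. At the first such moment, its utility still has its initial value. From then on, at most one of its terminals changes value, and that value stays in $[v_m,v_1]$. The final error is at most $\Delta\bar\nu$.

Otherwise, the producer enters the cycle step with its initial utility and exactly two open terminals. One is the head of a switch $s$, and the other is the tail of a switch $s'$, possibly with $s=s'$. The final error is $Z(U)-\E Z(U)$, where
\[
Z(U)=A\,\mathbf 1\{U\le p_s\}-B\,\mathbf 1\{U\le p_{s'}\}.
\]
Here $A$ is the weight of the first terminal times $a_s-b_s$, and $B$ is the weight of the second times $a_{s'}-b_{s'}$. Thus $A,B\in[0,\Delta\bar\nu]$. Both indicators are non-increasing in $U$, so for $U<U'$,
\[
Z(U)-Z(U')\in\{0,\;A,\;-B,\;A-B\}.
\]
Any two values of $Z$ therefore differ by at most $\max(A,B)\le\Delta\bar\nu$. The same bound holds between a value of $Z$ and its mean, which proves \eqref{eq:item}.

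\paragraph{Running time.}
Suppose that a row has $\ell<m$ non-zero entries. By \eqref{eq:major}, $v_{\ell+1}=\dots=v_m=0$. We build its network on these $\ell$ items and the first $\ell$ ranks only, and rank the other items last. Each set $T_i(k)$ meets the support in a prefix of the restricted order, so (F2) still holds. A network on $\ell$ items is built in $O(\ell^2)$ operations. In total, there are at most $N$ switches, built in $O(Nm)$ operations, and at most $N$ iterations.

It remains to perform an iteration in $O(M)$ operations. A removal takes constant time, including the updates of the list of switches and of the counts of open terminals. These counts suffice for the test of step 2. Only switches of $S$ can become tight, and $\alpha,\beta$ are computed from $2|S|$ inequalities.

To find $f$, note that each unknown occurs in the equation of the switch that it leaves, and in at most one other equation. Form the multigraph whose vertices are the equations, and whose edges are the unknowns that have non-zero coefficients in two equations. Some connected component involves more unknowns than equations. Keep the unknowns of a spanning tree of this component and two further unknowns of the component, and set all others to zero. Elimination from the leaves to the root expresses each tree unknown as a linear form in the two extra unknowns. The root gives one homogeneous equation in these two unknowns, which has a non-zero solution. This takes $O(M)$ operations. \qed

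\subsection{Proof of Corollary~\ref{cor:lorenz}}

Apply Theorem~\ref{thm:main} with one producer per item. Every utility changes by at most $\Delta$. Since $L_k$ is a minimum of sums of $k$ entries, (a) follows.

For (b), let $X$ have probability $p>0$, and suppose that an exposure matrix $y$ Pareto-dominates it. Replacing $X$ by $y$ in the lottery gives the exposure matrix $x+p(y-X)$. This matrix Pareto-dominates $x$, and hence Lorenz-dominates it, a contradiction.

For (c), suppose that such a $y$ exists. By (a), $L_k(u(y))\ge L_k(u(X))+k\Delta\ge L_k(u(x))$ for all $k$, and likewise for $q$. The first inequality is strict for some $k$ on one of the two sides. So $y$ Lorenz-dominates $x$, again a contradiction. \qed

\section{Online rounding}\label{app:online}

Call a random vector $Z$ \emph{$\kappa$-balanced} if $\E\exp\ip\theta Z\le\exp(\kappa\|\theta\|_2^2)$ for all $\theta$. We use the following consequence of the tower property.
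\begin{quote}
$(\ast)$ Let $Z_1,\dots,Z_R$ be adapted to a filtration. If each $Z_r$ is $\kappa_r$-balanced conditionally on the past, with $\kappa_r$ constant, then $\sum_rZ_r$ is $(\sum_r\kappa_r)$-balanced.
\end{quote}
We also use the following result \citep[Theorem~1 and Eq.~(5)]{adenali2026}. There is an online algorithm that, for any fixed sequence $w_1,\dots,w_T\in\R^d$ with $\|w_t\|_2\le1$, chooses random signs $\varepsilon_t\in\{-1,1\}$ in $O(d)$ time each, such that every prefix sum $\sum_{s\le t}\varepsilon_sw_s$ is $\frac92$-balanced.

We multiply all its signs by one independent uniform sign. This preserves the bound and gives $\E\varepsilon_t=0$. We call the resulting algorithm the \emph{balancer}.

\subsection{Biased choices}

\begin{lemma}\label{lem:coins}
For every $T$, there is an online algorithm with the following property. Given a fixed sequence of pairs $(p_t,w_t)_{t\le T}$ with $p_t\in[0,1]$ and $\|w_t\|_2\le1$, it outputs $\xi_t\in\{0,1\}$ such that $\E\xi_t=p_t$ and every prefix sum $\sum_{s\le t}(\xi_s-p_s)w_s$ is $2$-balanced. It makes $O(\log(2T))$ calls to balancers per pair.
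\end{lemma}

\begin{proof}
Let $Q$ be the least positive integer with $4^Q\ge T$. Keep $Q$ independent balancers. On receiving $(p_t,w_t)$, first round $p_t$ to an adjacent multiple of $2^{-Q}$, independently and without bias. By Hoeffding's lemma, the contribution of these roundings to a prefix sum is $\kappa$-balanced with $\kappa=T4^{-Q}/8\le1/8$.

Then go through the levels $\ell=Q,\dots,1$. If the current value is an odd multiple of $2^{-\ell}$, give $w_t$ to balancer $\ell$, and add $2^{-\ell}$ times the returned sign to the value. Otherwise, give the zero vector to balancer $\ell$ and keep the value. After level $\ell$, the value is a multiple of $2^{-\ell+1}$ in $[0,1]$. The final value is $\xi_t$.

The entire input sequence of balancer $\ell$ is determined by the initial roundings and the randomness of the balancers $\ell'>\ell$. Conditionally on these, it is a fixed sequence. So the increments of level $\ell$ have conditional mean zero, and their contribution to a prefix sum is conditionally $\frac92 4^{-\ell}$-balanced. We conclude by $(\ast)$, since $\frac18+\frac92\sum_{\ell\ge1}4^{-\ell}=\frac{13}8<2$.
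\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}

Subtracting $v_m$ from all weights and exposures and dividing by $\Delta$, we may assume $v_1=1$ and $v_m=0$. Let $R=\lceil\log_2(4nm)\rceil$. We keep $R$ independent copies $\mathcal A_1,\dots,\mathcal A_R$ of the algorithm of Lemma~\ref{lem:coins}, with $T=nm$. When user $i$ arrives, we build the user's network and round it as follows. Tight switches are removed at the start, after each preliminary move, and after each round.

A state is determined by its carries. Each input of a switch is a source value or a carry, and the only constraints on the carries are the inequalities in \eqref{eq:switch}. Suppose that we increase the carry of a switch $s$ by $\eta$ and keep the other carries fixed. Then the direct terminal $j$ of $s$ loses $\eta$, and one terminal $j'$ gains $\eta$. Here $j'$ is the terminal at which the carry ends, or the direct terminal of the switch at which it ends. The error therefore changes by $\eta G_s$, where
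\[
G_s=g_{ij'}-g_{ij},\qquad\|G_s\|_2\le2.
\]
The effects of simultaneous changes add up.

\paragraph{Preliminary moves.}
While some carry is not a multiple of $2^{-R}$, we move this carry alone. Consider the values between the two adjacent multiples of $2^{-R}$ that give a state. They form a closed interval, with the current value in its interior. We move the carry to one of the two endpoints, without bias and with fresh randomness.

Each move puts a carry on the grid or makes a switch tight. Removals do not change the values of the remaining carries. So the number of switches plus the number of carries off the grid decreases, and there are at most $2m$ moves per user. Let $Z^0_t$ be the contribution to $D_t$ of all preliminary moves. It has mean zero and norm at most $4nm2^{-R}\le1$. By Hoeffding's lemma, it is $\frac12$-balanced.

\paragraph{Rounds.}
We then perform rounds $r=R,\dots,1$. Let $h=2^{-r}$. At the start of round $r$, no switch is tight and all carries are multiples of $h$. For each switch $s$ whose carry $c$ is an odd multiple of $h$, with inputs $a>c>b$, let
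\[
c^+=\min(c+h,a),\qquad c^-=\max(c-h,b).
\]
We give $\mathcal A_r$ the pair
\[
p=\frac{c-c^-}{c^+-c^-},\qquad w=\frac{c^+-c^-}{4h}\,G_s,
\]
which satisfies $\|w\|_2\le1$. The new carry is $c^+$ if the answer is $\xi=1$, and $c^-$ otherwise. This changes the carry by $(\xi-p)(c^+-c^-)$ and the error by $4h(\xi-p)w$. All pairs of the round are computed from the state at its start, and all changes are applied together. We pad with pairs $(0,0)$, so that each user gives exactly $m$ pairs to $\mathcal A_r$.

We check that the result is a state. Inequalities between a carry and a source value hold by the definition of $c^\pm$. Now consider an inequality between two carries. It was strict, and both carries were multiples of $h$. If at most one of them moves, their gap was at least $h$. If both move, both were odd multiples of $h$, and their gap was at least $2h$. Each moves by at most $h$, so the inequality still holds.

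If $c^+\ne c+h$, then $c<a<c+h$. So $a$ is not a multiple of $h$ and must be a source value, and moving to $c^+$ makes the switch tight. The same holds for $c^-$. Hence, after the removal of tight switches, all remaining carries are multiples of $2h$, as the next round requires.

After round $1$, a remaining carry would be an integer lying strictly between two values of $[0,1]$. So no switch remains, and we have a ranking for user $i$. Lemma~\ref{lem:network} gives (F2). The user has required $O(m\log^2(nm))$ calls to balancers, so the running time is as claimed.

\paragraph{The error.}
We analyze the process by rounds rather than by arrival times. Let $\mathcal F_r$ be generated by the randomness of the preliminary moves of all $n$ users and by all the randomness of $\mathcal A_{r+1},\dots,\mathcal A_R$.

We claim that the networks and states of all users at the start of round $r$ are $\mathcal F_r$-measurable. For $r=R$, this holds because the input is oblivious. If it holds for $r$, then the entire input sequence of $\mathcal A_r$ is $\mathcal F_r$-measurable. The outputs of $\mathcal A_r$ are then $\mathcal F_{r-1}$-measurable, and so are the networks and states at the start of round $r-1$. This proves the claim.

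Conditionally on $\mathcal F_r$, the copy $\mathcal A_r$ thus receives a fixed sequence, and its own randomness is independent of $\mathcal F_r$. By Lemma~\ref{lem:coins}, every change of the output made in round $r$ has conditional mean zero. The preliminary moves are also unbiased, so (F1) holds.

The contribution $Z^r_t$ of round $r$ to $D_t$ is $4\cdot2^{-r}$ times the prefix sum of length $tm$ in Lemma~\ref{lem:coins}. It is therefore $32\cdot4^{-r}$-balanced conditionally on $\mathcal F_r$. Applying $(\ast)$ to $Z^0_t,Z^R_t,\dots,Z^1_t$, in this order, shows that $D_t$ is $\kappa$-balanced with
\[
\kappa\le\frac12+\frac{32}3<12.
\]
By Markov's inequality, each coordinate of $D_t$ exceeds $z$ in absolute value with probability at most $2\exp(-z^2/48)$. A union bound over the $n$ times and $d$ coordinates, with $z=7\sqrt{\ln(2nd/\delta)}$, completes the proof. \qed

\section{Lower bounds}\label{app:lower}

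\subsection{Proof of Proposition~\ref{prop:tight}}

Take $v=(1,0,\dots,0)$ and $n=m-1$. Let $\mu_{ij}=1$ for $j<m$ and $\mu_{im}=0$, and let $x_{ij}=1/m$ for all $i,j$. Every user and every item has utility $1-1/m$.

The total exposure is fixed, so a policy whose item curve is weakly above that of $x$ gives all items equal exposure. Its total user utility is the exposure of the first $m-1$ items, and is thus the same as under $x$. An equal split of this total has the highest curve. Hence $x$ is Lorenz-efficient.

In any outcome, at most $m-1$ items are shown, so some item has utility $0$. The utility of a user is $0$ or $1$. If its mean is $1-1/m$, it is $0$ with probability $1/m$. \qed

\subsection{Proof of Proposition~\ref{prop:bvn}}

Let $\pi$ be the permutation of the ranks given by the cycle
\[
1\to m-r+1\to2\to m-r+2\to\dots\to r\to m\to1,
\]
with all other ranks fixed. Let $H\in\{-1,1\}^{r\times r}$ be the Sylvester--Hadamard matrix. For each $i\in[r]$, define a ranking $\sigma_i$ as follows. For $j\in[r]$, the items $j$ and $j+r$ have ranks $j$ and $m-r+j$ respectively if $H_{ij}=1$, and these ranks are exchanged if $H_{ij}=-1$. The other items fill the other ranks, in the same way for all $i$.

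Let $P_i$ be the average of the permutation matrices of $\sigma_i$ and $\pi\circ\sigma_i$. Its support, as a bipartite graph between items and ranks, consists of one even cycle and isolated edges. So any lottery that decomposes $P$ shows user $i$ either $\sigma_i$ or $\pi\circ\sigma_i$. Fix an outcome, and write $s_i=1$ in the first case and $s_i=-1$ in the second. For $j\in[r]$, let
\[
\alpha_j=v_j-v_{\pi(j)}\ge\gamma,\qquad\beta_j=v_{\pi(m-r+j)}-v_{m-r+j}\ge\gamma.
\]
In row $i$, the item that $\sigma_i$ puts at rank $j$ has error $s_i\alpha_j/2$, and the item that it puts at rank $m-r+j$ has error $-s_i\beta_j/2$. Writing $E_j=q_j(X)-q_j(x)$, we obtain
\[
E_j-E_{j+r}=\frac{\alpha_j+\beta_j}2\sum_{i=1}^rs_iH_{ij}.
\]
By orthogonality, $\sum_j(\sum_is_iH_{ij})^2=r^2$. Hence $|E_j-E_{j+r}|\ge\gamma\sqrt r$ for some $j$, which gives the bound for items.

Let user $i$ have value $1$ for the top $r$ items of $\sigma_i$, and $0$ for the others. Then $|u_i(X)-u_i(x)|=\frac12\sum_j\alpha_j\ge\gamma r/2$.

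It remains to equalize the exposures. As $r\ge4$, each column of $H$ has an even number of entries of each sign. So $\sum_{i\le r}P_i$ is an integer matrix. Subtracting it from the matrix whose entries all equal $r$ gives a non-negative integer matrix with equal row and column sums. By K\H{o}nig's theorem, this matrix is a sum of permutation matrices. We add one user for each of them, with that deterministic ranking and arbitrary binary values. These users create no error, and all items now have the same exposure. \qed

\subsection{Proof of Proposition~\ref{prop:onlinelb}}

We construct a random input, independent of the algorithm, made of $2^k$ blocks of $k$ users. At the start of each block, set $z=0\in\R^3$. To create the next user $i$, choose $j\ne j'$ with $z_jz_{j'}\ge0$, which is possible among three coordinates. Let $(\nu_{ij},\nu_{ij'})$ be the unit vector proportional to $(|z_{j'}|,|z_j|)$, or $(1,0)$ if both coordinates vanish. Give the third item weight $0$, and let $x_i=(e_j+e_{j'})/2$. The unit vector $w_i=\nu_{ij}e_j-\nu_{ij'}e_{j'}$ is orthogonal to $z$. Draw a uniform sign $\varepsilon_i$ and replace $z$ by $z+\varepsilon_iw_i$. At the end of the block, $\|z\|_2^2=k$.

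By (F1), the algorithm shows $j$ or $j'$ to user $i$ almost surely. So $D_i-D_{i-1}=s_iw_i/2$ for a sign $s_i$, where $D_0=0$. The sign $\varepsilon_i$ is independent of the earlier signs and of the algorithm's choices up to and including $s_i$. The events $\{s_i=\varepsilon_i\}$ are therefore independent, with probability $1/2$ each. With probability at least $1-(1-2^{-k})^{2^k}>1/2$, they all occur in some block.

Across such a block, $D_t$ changes by $z/2$, and $\|z/2\|_\infty\ge\sqrt{k/3}/2$. At one of the two ends of the block, $\|D_t\|_\infty\ge\sqrt{k/3}/4\ge\sqrt k/7$. By averaging, some fixed input achieves this with probability at least $1/2$. \qed

\end{document}
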